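# Sharp limits on the computational advantage of second order duality in multiobjective programming with cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare the four second order duals of Tang, Yan and Yang (2016) with the first order dual when the efficient frontier of $k\ge2$ objectives must be certified from $N$ evaluation points. The problems considered are convex, satisfy the weak duality hypothesis of that paper at all dual feasible points, have a Karush–Kuhn–Tucker point with nonsingular Hessian for every positive weight, and have a normalized frontier. Accuracy is the weighted duality gap, averaged over the weights. Without constraints, its worst-case order is exactly $N^{-4/(k-1)}$, the square of the first order rate. The constants depend only on $k$, and no third derivatives are assumed. For $k\le5$ the same order holds uniformly in the weight, up to logarithmic factors. With constraints and an unrestricted number of variables, the worst-case order of all four duals is exactly the first order rate $N^{-2/(k-1)}$. This already occurs for non-negative orthants and for one $k\times k$ semidefinite constraint. With suitable cones, problems independent of $N$ come arbitrarily close to this exponent.

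**Keywords** multiobjective programming, cone constraints, second order duality, duality gap, lower bounds

**MSC(2020)** 90C29, 90C46, 90C25, 41A25

## 1 Introduction

A feasible point of a dual problem certifies that a primal solution cannot be improved by much. Second order duals, introduced by Mangasarian [10] and Mond [12], build such certificates from Hessians as well as gradients. Extending the scalar models of Yang et al. [15], Tang, Yan and Yang [14] gave four second order duals of

$$\text{(MOP)}\qquad \min\ f(x)=(f_1(x),\dots,f_k(x))\quad\text{s.t.}\quad g(x)\in C_2^*,\ \ x\in C_1 .$$

Here $C_1\subseteq\mathbb R^n$ and $C_2\subseteq\mathbb R^m$ are closed convex cones with nonempty interiors, and $C^*=\{z:z^Tx\le0\ \forall x\in C\}$. Let $e=(1,\dots,1)^T$ and $\Lambda=\{\mu\in\mathbb R^k:\mu>0,\ e^T\mu=1\}$. A dual point is $\omega=(u,y,\mu,p)$ with $y\in C_2$, $\mu\in\Lambda$ and

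$$v:=-[\nabla L(u)+\nabla^2L(u)p]\in C_1^*,\qquad L:=\mu^Tf+y^Tg .$$

Put

$$\Psi=f(u)-\tfrac12\big[p^T\nabla^2(\mu^Tf)(u)p\big]e,\qquad A=y^Tg(u)-\tfrac12p^T\nabla^2(y^Tg)(u)p,\qquad B=u^Tv .$$

The four models are the following problems over dual points:

$$\begin{aligned}
(\mathrm{ND}')_1\quad&\max\ \Phi_1=\Psi+(A+B)e,\\
(\mathrm{ND}')_2\quad&\max\ \Phi_2=\Psi&&\text{s.t. } A+B\ge0,\\
(\mathrm{ND}')_3\quad&\max\ \Phi_3=\Psi+Be&&\text{s.t. } A\ge0,\\
(\mathrm{ND}')_4\quad&\max\ \Phi_4=\Psi+Ae&&\text{s.t. } B\ge0.
\end{aligned}$$

The motivation in [14] is a computational advantage over first order duality, namely tighter bounds from approximate solutions. The weak, strong and converse duality theorems proved there do not measure this advantage. With several objectives there is a natural measure. The data and their derivatives enter only through the *base point* $u$, and by varying $(y,\mu,p)$ one base point serves many efficient solutions. We ask how small a gap $N$ well chosen base points can achieve along the whole frontier.

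For first order bounds the answer is classical. The order $N^{-2/(k-1)}$ goes back to Dudley [4] and to Bronshtein and Ivanov [3]. Algorithms attaining it were given by Fruhwirth et al. [5] for $k=2$, and by Klamroth and Tind [7] and Ararat et al. [1] in general. Higher order schemes are known for smooth curves. Schaback [13] obtained fourth order interpolation of convex curves by parabolic arcs, and Liu et al. [9] analysed Hermite interpolation of biobjective Pareto curves. Leichtweiß [8] studied curves supported by parabolas, a planar relative of the weak duality condition used below. Zălinescu [16] showed that many notions of second order generalized convexity have simple intrinsic descriptions. We know of no earlier worst-case rate for second order duals along a frontier.

In this paper we find that rate for the *regular* problems of Definition 2.2. These are the convex problems with normalized frontier for which the weak duality hypothesis of [14] holds throughout and strong duality holds, with a nonsingular Hessian, at every positive weight. The worst-case orders of the mean weighted gap, over all numbers of variables, are as follows.

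| | first order dual | each of $(\mathrm{ND}')_1$–$(\mathrm{ND}')_4$ |
|---|---|---|
| no constraints | $N^{-2/(k-1)}$ | $N^{-4/(k-1)}$ |
| cone constraints | $N^{-2/(k-1)}$ | $N^{-2/(k-1)}$ |

Each entry is both an upper and a lower bound. The exponent $4$ exceeds the exponent $3$ suggested by Taylor's formula, although the data are only twice continuously differentiable. The extra regularity comes from weak duality itself. For the uniform gap without constraints, we determine the exponent when $k\le5$ and prove a strict advantage for every $k$. We also construct fixed cone constrained problems whose exponent is arbitrarily close to the first order one. All our examples satisfy the hypotheses of all four weak duality theorems of [14] with one common functional $F$.

## 2 Preliminaries

Throughout, $k\ge2$, $d=k-1$, the data $f,g$ are twice continuously differentiable, and $S$ is the feasible set of (MOP). Norms are Euclidean. The letters $c$ and $K$ denote positive constants that may change from line to line and depend only on $k$, unless stated otherwise. The simplex $\Lambda$ carries the uniform probability measure. We call (MOP) *unconstrained* if $C_1=\mathbb R^n$ and $g\equiv0$. The four duals then coincide.

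**Definition 2.1** (See [14, 15]). Let $F_{x,u}:\mathbb R^n\to\mathbb R$ be sublinear for all $x,u$. A function $h$ is *second order $F$-pseudoconvex* at $u$ if, for all $x$ and $p$,

$$F_{x,u}[\nabla h(u)+\nabla^2h(u)p]\ge0\ \Rightarrow\ h(x)\ge h(u)-\tfrac12p^T\nabla^2h(u)p .$$

It is *second order $F$-quasiconvex* at $u$ if the same implication holds with both inequalities strict.

**Definition 2.2.** (MOP) is *regular* if the following conditions hold.

- (R1) The functions $f_i$ and $y^Tg$, $y\in C_2$, are convex.
- (R2) At every dual point, $L(\cdot)+v^T(\cdot)$ is second order $F$-pseudoconvex at $u$ for some sublinear $F$.
- (R3) For each $\lambda\in\Lambda$ there is a dual point $(x(\lambda),y(\lambda),\lambda,0)$ with $x(\lambda)\in S$, $A=B=0$ and $\nabla^2L(x(\lambda))$ nonsingular.
- (R4) Each component of $f^\lambda:=f(x(\lambda))$ varies by at most $1$ on $\Lambda$.

Condition (R2) is the hypothesis of [14, Theorem 3.1]. Condition (R3) combines the Karush–Kuhn–Tucker conditions in [14, Theorem 3.9] with the nonsingularity assumption of [14, Theorem 3.11]. By (R1) and (R3), $x(\lambda)$ is the unique minimizer of $\lambda^Tf$ on $S$. Condition (R4) fixes the scale.

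The next lemma is contained in the proof of [14, Theorem 3.1].

**Lemma 2.3.** *Assume* (R2). *If $x\in S$ and $\omega$ is feasible for $(\mathrm{ND}')_j$, then*

$$\mu^Tf(x)\ge\mu^T\Phi_1(\omega)\ge\mu^T\Phi_j(\omega).$$

*Proof.* Let $h=L+v^T(\cdot)$. Then $\nabla h(u)+\nabla^2h(u)p=0$ and $F_{x,u}(0)=0$. Hence

$$\mu^Tf(x)\ge h(x)\ge h(u)-\tfrac12p^T\nabla^2h(u)p=\mu^T\Phi_1(\omega).$$

The second inequality of the lemma follows from the additional constraint of $(\mathrm{ND}')_j$. □

**Definition 2.4.** For a regular problem, a finite set $U\subset\mathbb R^n$ and $j=1,\dots,4$, the *weighted gap* at $\lambda\in\Lambda$ is

$$G_j(\lambda,U)=\inf\big\{\mu^T[f^\lambda-\Phi_j(\omega)]:\ \omega\text{ feasible for }(\mathrm{ND}')_j,\ u\in U\big\}.$$

The first order gap $G_0$ is defined as $G_1$ with the restriction $p=0$. The *mean gap* and the *uniform gap* with $N$ base points are

$$\overline G_j(N)=\inf_{|U|\le N}\int_\Lambda G_j(\lambda,U)\,d\lambda,\qquad \widehat G_j(N)=\inf_{|U|\le N}\ \sup_{\lambda\in\Lambda}G_j(\lambda,U).$$

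The integrand is measurable, because $f^\lambda$ is a supergradient of the concave function $\lambda\mapsto\min_S\lambda^Tf$.

**Remark 2.5.** (i) If $G_j(\lambda,U)<\varepsilon$, then Lemma 2.3 certifies that no feasible point improves on $x(\lambda)$ by $\varepsilon$ in every objective.

(ii) We have $G_j\ge G_1\ge0$ for $j=0,\dots,4$, and $\widehat G_j\ge\overline G_j$. So lower bounds need only be proved for $\overline G_1$. They also apply to the larger gap defined through $\max_i(f_i^\lambda-\Phi_{j,i})$.

(iii) Since $G_j(\lambda,U)=\min_{u\in U}G_j(\lambda,\{u\})$, we can count as follows. If, for every $u$, we have $G_j(\lambda,\{u\})\ge\varepsilon$ outside a set of weights of measure at most $1/(2N)$, then $\overline G_j(N)\ge\varepsilon/2$.

(iv) Multiplying $f$ by a positive constant preserves (R1)–(R3) and multiplies all gaps by that constant. In examples it is therefore enough to check $|f^\lambda|\le K$ in place of (R4).

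## 3 Main results

We first prove the upper bounds. We then give matching examples without constraints and with cone constraints.

### 3.1 Upper bounds

The first order benchmark is known [3, 4]. We include a short proof using Minty's parametrization [11].

**Proposition 3.1.** *Every regular problem satisfies $\widehat G_j(N)\le KN^{-2/d}$ for $j=0,\dots,4$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $e^\perp$, and put $\Theta(\lambda)=\Pi f^\lambda-\lambda$. Since $\lambda^Tf^\lambda\le\lambda^Tf^\mu$,

$$\mu^T(f^\lambda-f^\mu)\le(\mu-\lambda)^T(f^\lambda-f^\mu).\tag{3.1}$$

For $\lambda,\mu\in\Lambda$ the right side is at most $\frac14|\Theta(\lambda)-\Theta(\mu)|^2$. The set $\Theta(\Lambda)$ has diameter at most $K$ and lies in a $d$-dimensional plane. It therefore has a $KN^{-1/d}$-net of at most $N$ points $\Theta(\mu)$. Each dual point $(x(\mu),y(\mu),\mu,0)$ is feasible for all the models and has value $f^\mu$. The corresponding base points $x(\mu)$ give the bound. □

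Now let the problem be regular and unconstrained, and write $G=G_1$. After adding constants, assume $0\le f_i^\lambda\le1$. Extend $x(\lambda)$ to all $\lambda>0$ by $x(t\lambda)=x(\lambda)$, and let $\varphi(\lambda)=\min\lambda^Tf$. By the implicit function theorem, $x(\cdot)$ is $C^1$. Thus $\varphi$ is concave and $C^2$, with $\nabla\varphi(\lambda)=f^\lambda$.

Let $\lambda,\mu>0$, $u=x(\lambda)$ and $h=\mu^Tf$. By (R1) and (R3), $\nabla^2h(u)$ is positive definite. Put

$$E(\lambda,\mu)=\varphi(\mu)-h(u)+\tfrac12\nabla h(u)^T\nabla^2h(u)^{-1}\nabla h(u).$$

The dual point with weight $\mu/e^T\mu$ and $p=-\nabla^2h(u)^{-1}\nabla h(u)$, together with Lemma 2.3, gives

$$E(\lambda,\mu)\ge0,\qquad G\big(\mu/e^T\mu,\{x(\lambda)\}\big)\le E(\lambda,\mu)\quad\text{if }e^T\mu\ge1.\tag{3.2}$$

Split $\Lambda$ into $k$ parts according to the largest coordinate. By symmetry it suffices to treat the weights proportional to $(t,1)$ with $t\in(0,1]^d$. This parametrization has bounded Jacobian. Cover $(0,1]^d$ by the boxes

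$$t_i=\ell_is_i,\qquad s\in I=[1,2]^d,\qquad \ell_i\in\{\tfrac12,\tfrac14,\tfrac18,\dots\}.$$

Fix a box and put $\bar\ell=\max_i\ell_i$. For all $s>0$ let

$$\lambda(s)=(\ell_1s_1,\dots,\ell_ds_d,1),\qquad \psi(s)=\varphi(\lambda(s))-\varphi(\lambda(1,\dots,1)),$$

and write $E(s,s')=E(\lambda(s),\lambda(s'))$. On $(0,4)^d$ we have $|\psi|+|\nabla\psi|\le K\bar\ell$.

**Lemma 3.2.** *For a regular unconstrained problem, the following estimates hold.*

(i) *If $|\xi|\le\frac18$, then $\int_IE(s,s+\xi)\,ds\le K\bar\ell|\xi|^4$.*

(ii) *If $s\in I$ and $|\xi|\le\frac18$, then $E(s,s+\xi)\le K\bar\ell|\xi|^3$.*

(iii) *If $s\in I$ and $|\xi|,|\eta|\le\delta\le\frac1{32}$, then*

$$4E(s,s+\xi)\le E(s,s+\xi-\eta)+6E(s,s+\xi+\eta)+E(s,s+\xi+3\eta)+K\bar\ell\delta^4 .$$

*Proof.* Let $s\in\Omega=(\frac14,3)^d$ and $|\xi|\le\frac18$. Put $u=x(\lambda(s))$, $H=\nabla^2(\lambda(s)^Tf)(u)$ and

$$b=H^{-1/2}\sum_{i\le d}\ell_i\xi_i\nabla f_i(u),\qquad T=H^{-1/2}\Big(\sum_{i\le d}\ell_i\xi_i\nabla^2f_i(u)\Big)H^{-1/2}.$$

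Both $b$ and $T$ are linear in $\xi$. Since every $\nabla^2f_i$ is positive semidefinite and $s_i>\frac14$, we have $\|T\|\le4|\xi|\le\frac12$. Differentiating $\nabla(\lambda^Tf)(x(\lambda))=0$ gives

$$\partial_\xi^2\psi(s):=\xi^T\nabla^2\psi(s)\xi=-|b|^2 .$$

By the definition of $E$,

$$E(s,s+\xi)=\psi(s+\xi)-\psi(s)-\nabla\psi(s)^T\xi+\tfrac12b^T(\mathrm{Id}+T)^{-1}b.\tag{3.3}$$

Add (3.3) for $\xi$ and $-\xi$, and use

$$\tfrac12\big[(\mathrm{Id}+T)^{-1}+(\mathrm{Id}-T)^{-1}\big]=(\mathrm{Id}-T^2)^{-1}\preceq(1+32|\xi|^2)\,\mathrm{Id}.$$

With (3.2), this yields

$$0\le E(s,s+\xi)\le E(s,s+\xi)+E(s,s-\xi)\le D_\xi\psi(s),\tag{3.4}$$

where

$$D_\xi\psi(s)=\psi(s+\xi)+\psi(s-\xi)-2\psi(s)-(1+32|\xi|^2)\,\partial_\xi^2\psi(s).$$

Fix a smooth $\chi\ge0$ with compact support in $\Omega$ and $\chi=1$ on $I$. Taylor's formula gives $|D_\xi\chi|\le K|\xi|^4$. By translation and integration by parts,

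$$\int_IE(s,s+\xi)\,ds\le\int\chi\,D_\xi\psi=\int\psi\,D_\xi\chi\le K\bar\ell|\xi|^4 .$$

This proves (i).

Next let $\gamma$ be the restriction of $\psi$ to a chord of $\Omega$, parametrized by arc length. Take $\xi$ along the chord, test (3.4) against non-negative smooth functions of compact support, divide by $|\xi|^4$, and let $\xi\to0$. We obtain $\gamma''''/12-32\gamma''\ge0$ in the sense of distributions. Hence $\gamma''-384\gamma$ is convex.

The $L^1$ norm of this convex function is at most $K\bar\ell$, because $\gamma''\le0$ and $|\gamma|+|\gamma'|\le K\bar\ell$. At distance at least $\frac15$ from the ends of an interval, the absolute value and the Lipschitz constant of a convex function are bounded by a fixed multiple of its $L^1$ norm. Therefore, on every chord of $[\frac12,\frac52]^d$,

$$|\gamma''|\le K\bar\ell,\qquad \gamma''\text{ is }K\bar\ell\text{-Lipschitz},\qquad \gamma''''\ge-K\bar\ell.\tag{3.5}$$

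For $s\in I$ we thus have $|b|^2\le K\bar\ell|\xi|^2$, and the last term of (3.3) equals

$$\tfrac12|b|^2-\tfrac12b^TTb+O(\bar\ell|\xi|^4).$$

Together with the Lipschitz bound in (3.5), this proves (ii).

It also shows that, on the ball $|\xi|\le4\delta$, the function $\xi\mapsto E(s,s+\xi)$ differs from $\psi(s+\xi)$ by a polynomial of degree at most three and an error $O(\bar\ell\delta^4)$. By the last inequality in (3.5), its fourth difference at the nodes $\xi-\eta,\xi,\dots,\xi+3\eta$ is at least $-K\bar\ell\delta^4$. The coefficients of this difference are $1,-4,6,-4,1$. Dropping the term $-4E(s,s+\xi+2\eta)\le0$ proves (iii). □

**Theorem 3.3** (Upper bounds without constraints). *Let* (MOP) *be regular and unconstrained.*

(i) *For all $N\ge1$, $\ \overline G_1(N)\le KN^{-4/d}$.*

(ii) *For $0<\varepsilon\le\frac12$, we have $\widehat G_1(N)\le\varepsilon$ whenever*

$$N\ge K\begin{cases}\varepsilon^{-d/4}\log^{d-1}(1/\varepsilon),&d\le3,\\ \varepsilon^{-1}\log^4(1/\varepsilon),&d=4,\\ \varepsilon^{-(d-1)/3}\log^{d-1}(1/\varepsilon),&d\ge5.\end{cases}$$

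*Proof.* (i) In a fixed box, divide $I$ into cubes $J$ of side $r$, where $r\sqrt d\le\frac18$. Choose $s_J\in J$ so that $\int_JE(s_J,s')\,ds'$ does not exceed its average over $s_J\in J$. Lemma 3.2(i) gives

$$\sum_J\int_JE(s_J,s')\,ds'\le r^{-d}\int_{|\xi|\le r\sqrt d}\int_IE(s,s+\xi)\,ds\,d\xi\le Kr^4.\tag{3.6}$$

Let $V=\prod_i\ell_i$ be the volume of the box, and fix $0<\theta\le1$. Put one arbitrary point $x(\mu)$ in $U$, so that $G\le1$ everywhere by (R4).

If $\theta V^{-1/8}\le1/(8\sqrt d)$, take $1/r=\lceil V^{1/8}/\theta\rceil$ and add the points $x(\lambda(s_J))$ to $U$. By (3.2) and (3.6), the box contributes at most $KVr^4\le K\theta^4V^{1/2}$ to the mean gap. Any other box contributes at most $KV\le K\theta^4V^{1/2}$.

Every positive power of $V$ is summable over the boxes. Hence the mean gap is at most $K\theta^4$, while

$$|U|\le1+K\theta^{-d}\sum V^{d/8}\le K\theta^{-d}.$$

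This proves (i) for $N\ge K$. Smaller $N$ are covered by $G\le1$.

(ii) Consider the boxes with all $\ell_i\ge\varepsilon/2$. They cover $[\varepsilon,1]^d$. Fix one of them. For a dyadic cube $J\subseteq I$ of side $r\le1/(32\sqrt d)$, put

$$m(J)=r^{-2d}\int_J\int_{|\xi|\le4r\sqrt d}E(s,s+\xi)\,d\xi\,ds .$$

By Lemma 3.2(i), the sum of $m(J)$ over all dyadic cubes of side $r$ is at most $K\bar\ell r^{4-d}$. Average Lemma 3.2(iii) over $|\eta|\le r\sqrt d$, and choose $s_J\in J$ at which the inner integral above does not exceed its average. Together with Lemma 3.2(ii), this gives

$$\sup_{s'\in J}E(s_J,s')\le K\min\{m(J)+\bar\ell r^4,\ \bar\ell r^3\}.\tag{3.7}$$

We now subdivide adaptively, as in Birman and Solomyak [2]. Start with the largest admissible dyadic cubes. Keep a cube if $\bar\ell r^3\le\varepsilon$, or if both $\bar\ell r^4\le\varepsilon$ and $m(J)\le\varepsilon$. Otherwise split it into $2^d$ cubes. On every kept cube, (3.7) is at most $K\varepsilon$.

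The number of split cubes of side $r$ is

- at most $r^{-d}$ if $r>(\varepsilon/\bar\ell)^{1/4}$;
- zero if $r\le(\varepsilon/\bar\ell)^{1/3}$;
- at most $K(\bar\ell/\varepsilon)r^{4-d}$ in the remaining range.

Summing over $r$ shows that at most $K(\bar\ell/\varepsilon)^\alpha$ cubes are kept, where $\alpha=\max\{d/4,(d-1)/3\}$. When $d=4$ there is an additional factor $\log(1/\varepsilon)$. At most $K\log^{d-1}(1/\varepsilon)$ boxes share a value of $\bar\ell$, and $\sum\bar\ell^{\,\alpha}\le K$ over its dyadic values. This gives the stated number of base points.

Finally, for arbitrary $t\in(0,1]^d$, let $t_i'=\max\{t_i,\varepsilon\}$, $\lambda=(t,1)$ and $\mu=(t',1)$. By (3.1), $\mu^T(f^\lambda-f^\mu)\le d\varepsilon$. The dual point already used for $\mu$ therefore gives a gap of at most $K\varepsilon$ at $\lambda/e^T\lambda$. Rescaling $\varepsilon$ completes the proof. □

**Remark 3.4.** The constants do not involve $n$, a condition number, or a modulus of continuity of the Hessians. The proof uses (R2) only through $E\ge0$. This sign permits the symmetrization (3.4), which cancels the cubic term.

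### 3.2 Lower bounds without constraints

All our examples are built from two functions of one variable. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac34,\frac34]$ and vanishes outside $[-1,1]$. Define smooth functions $P,Q$ on $\mathbb R$ by

$$P(t)=1-\cos t,\quad Q(t)=-\sin t\quad(|t|\le\tfrac34),\qquad P'''=-\chi_0\sin,\quad Q'''=\chi_0\cos .$$

Put $\rho(t)=\min\{t^4,1\}$.

**Lemma 3.5.** *Let $h=aP+bQ$ with $a>0$ and $|b|\le a/2$. Then $a\cos\frac32\le h''\le2a$, the minimizer of $h$ is $\zeta=\arctan(b/a)$, and for all $z,u\in\mathbb R$,*

$$h(z)-\Big[h(u)-\frac{h'(u)^2}{2h''(u)}\Big]\ge c\,a\,\rho(z-u).\tag{3.8}$$

*Proof.* Put $R=\sqrt{a^2+b^2}$ and note that $|\zeta|<\frac12$. For $|t|\le\frac34$ we have $h(t)=a-R\cos(t-\zeta)$. For all $t$ we have $h'''(t)=-R\chi_0(t)\sin(t-\zeta)$, and $|t-\zeta|<\frac32$ on the support of $\chi_0$. Integrating from $\zeta$ gives $R\cos\frac32\le h''\le R$.

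Let $W(u)$ be the bracket in (3.8). Then $W'=(h')^2h'''/(2(h'')^2)$. So $W$ is nondecreasing to the left of $\zeta$ and nonincreasing to the right. For $t=u-\zeta$ with $|t|\le\frac14$,

$$h(\zeta)-W(u)=\frac{R(1-\cos t)^2}{2\cos t}.$$

Hence $h(\zeta)-W(u)\ge ca\rho(u-\zeta)$ for all $u$. Strong convexity gives $h(z)-h(\zeta)\ge ca\rho(z-\zeta)$. Add these inequalities and use $\rho(s+t)\le16(\rho(s)+\rho(t))$. □

Write $x=(w,z)$, and let $\mathcal H$ be the closed convex cone of functions

$$q(w)+\sum_\iota\big[a_\iota P(z_\iota)+b_\iota Q(z_\iota)\big],\qquad |b_\iota|\le a_\iota/2,\tag{3.9}$$

where $q$ is a convex polynomial of degree at most two. For a base point $u$, we write $u_\iota$ for its $z_\iota$-coordinate.

**Lemma 3.6.** *Let $C_1=\mathbb R^n$, and let all $f_i$ and all $y^Tg$, $y\in C_2$, belong to $\mathcal H$.*

(i) *There is one linear functional $F_{x,u}$ for which every member of $\mathcal H$ is second order $F$-pseudoconvex and $F$-quasiconvex at every point. In particular,* (R1), (R2) *and the hypotheses of* [14, Theorems 3.1, 3.3, 3.5 and 3.7] *hold.*

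(ii) *If $\omega$ is a dual point and $L$ is written as in* (3.9), *then for every $x=(w,z)$,*

$$\mu^T[f(x)-\Phi_1(\omega)]\ge-y^Tg(x)+[q(w)-\min q]+c\sum_\iota a_\iota\rho(z_\iota-u_\iota).\tag{3.10}$$

*Proof.* (i) For scalars $z,u$ and $h_\theta=P+\theta Q$ with $|\theta|\le\frac12$, consider

$$h_\theta(u)+h_\theta'(u)\eta+\tfrac12h_\theta''(u)\eta^2-h_\theta(z).$$

This expression is affine in $\theta$ and uniformly strongly convex in $\eta$. By (3.8), its minimum over $\eta$ is non-positive for each $\theta$. By the minimax theorem, one $\eta$ makes it non-positive for all $\theta$.

Define $\eta(x,u)$ by this choice in each $z$-coordinate, and by $x-u$ in the $w$-coordinates. For $h\in\mathcal H$ and every $p$,

$$h(x)-h(u)\ge\eta^T\nabla h(u)+\tfrac12\eta^T\nabla^2h(u)\eta\ge\eta^T[\nabla h(u)+\nabla^2h(u)p]-\tfrac12p^T\nabla^2h(u)p .$$

The last step uses that $\nabla^2h(u)$ is positive semidefinite. Take $F_{x,u}(\xi)=\eta(x,u)^T\xi$. Since $C_1^*=\{0\}$, we have $v=0$, and the additional condition (A) of [14, Theorem 3.7] is trivial.

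(ii) The left side of (3.10) equals

$$-y^Tg(x)+L(x)-\big[L(u)-\tfrac12p^T\nabla^2L(u)p\big].$$

The equation $\nabla L(u)+\nabla^2L(u)p=0$ splits into blocks. The $w$-block contributes $\min q$ to the bracket. Each $z_\iota$-block with $a_\iota>0$ contributes the bracket of (3.8), and the other blocks contribute zero. Apply Lemma 3.5. □

**Theorem 3.7** (Sharpness without constraints). *For every $k\ge2$ there is a regular unconstrained problem with smooth, strongly convex objectives on $\mathbb R^d$ such that, for all $N\ge1$,*

$$\overline G_1(N)\ge cN^{-4/d},\qquad \overline G_0(N)\ge cN^{-2/d}.$$

*Proof.* Let $f_k(z)=\sum_{i\le d}P(z_i)$ and $f_i(z)=f_k(z)+\frac12Q(z_i)$ for $i\le d$. Then $x_i(\lambda)=\arctan(\lambda_i/2)$, and the problem is regular after scaling. By (3.10),

$$G_1(\lambda,\{u\})\ge c\sum_i\rho(x_i(\lambda)-u_i).$$

If $p=0$, dual feasibility forces $u=x(\mu)$. Strong convexity then gives $G_0(\lambda,\{u\})\ge c|x(\lambda)-u|^2$.

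For each $u$, the weights with $|x(\lambda)-u|\le r$ have measure at most $Kr^d$. Take $r=cN^{-1/d}$ and apply Remark 2.5(iii). □

### 3.3 Lower bounds with cone constraints

We now show that constraints can remove the advantage completely. In this subsection $C_1=\mathbb R^n$. We begin with ordinary inequality constraints.

**Theorem 3.8** (No advantage over orthants). *For every $k\ge2$ and $N\ge1$ there is a regular problem with smooth data, strongly convex objectives, $C_2=\mathbb R^m_+$ and $n,m\le KN^{1/d}$, such that*

$$\overline G_j(N)\ge cN^{-2/d},\qquad j=1,\dots,4.$$

*Proof.* Let $M$ be a positive integer, $\delta=1/M$, $P_\pm=P\pm\frac12Q$ and $\zeta_0=\arctan\frac12$. Use variables $w_{il},z_{il}$ for $1\le i\le d$ and $1\le l\le M$, with constraints

$$P_+(z_{il})\le w_{il},\qquad0\le w_{il}\le1 .$$

Let

$$f_k=\delta^2\sum_{i,l}\big[P_-(z_{il})+\tfrac12w_{il}^2-l\,w_{il}\big],\qquad f_i=f_k+\delta\sum_lw_{il}\quad(i\le d).$$

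Lemma 3.6 applies. The objectives are strongly convex and $w_{il}=\frac12$, $z_{il}=0$ is a Slater point, so (R3) holds.

The weighted problem splits into the problems of minimizing

$$P_-(z)+\tfrac12w^2+(M\lambda_i-l)w\quad\text{subject to}\quad P_+(z)\le w,\ \ 0\le w\le1 .$$

Since $z=0$ is feasible for each $w\in[0,1]$, every solution has $\min P_-\le P_-(z)\le0$. It follows that $|f^\lambda|\le K$.

If $M\lambda_i-l\ge1$, the objective of the subproblem is at least $P_-(z)+w\ge2P(z)\ge0$, so its solution is $(w,z)=(0,0)$. If $M\lambda_i-l\le-1$, its solution is $(1,-\zeta_0)$. Indeed, this point minimizes the $w$-part on $[0,1]$ and the $z$-part on $\mathbb R$, and $P_+(-\zeta_0)<1$.

Suppose $\lambda_i-\lambda_i'\ge3\delta$. Then some $l\in\{1,\dots,M\}$ lies in $[M\lambda_i'+1,M\lambda_i-1]$, and $z_{il}(\lambda)-z_{il}(\lambda')=\zeta_0$. Hence, for each $u$, the weights satisfying

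$$|z_{il}(\lambda)-u_{il}|<\zeta_0/2\quad\text{for all }i,l$$

have measure at most $K\delta^d$. At every dual point all coefficients $a_{il}$ are at least $\delta^2$. So (3.10) gives $G_1(\lambda,\{u\})\ge c\delta^2$ at all other weights. Take $M=\lceil KN^{1/d}\rceil$ and apply Remark 2.5. □

In Theorem 3.8 the number of constraints grows with $N$. The next theorem uses one fixed cone. For $k=2$ it is the three-dimensional second order cone.

**Theorem 3.9** (No advantage over a fixed cone). *Let $C_2$ be the cone of positive semidefinite $k\times k$ matrices. For every $N\ge1$ there is a regular problem with smooth data and $n\le KN^{1/d}$ such that*

$$\overline G_j(N)\ge cN^{-2/d},\qquad j=1,\dots,4.$$

*Proof.* Let $M$ be a positive integer and $\delta=1/M$. Use variables $w\in\mathbb R^k$ and $z_{il}$, where $1\le i\le d$ and $l$ is an integer with $|l|\le2M$. For $\tau\in\mathbb R^k$ put

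$$g_\tau(w,z)=-|\tau|^2-\tau^Tw+\sum_{i,l}\Big\{\big[\delta^2+(\tau_i-l\delta)^2\big]P(z_{il})+\tfrac12\delta^2Q(z_{il})\Big\}.$$

There is a unique symmetric matrix $g(x)$ with $\tau^Tg(x)\tau=g_\tau(x)$ whenever $e^T\tau=1$. We use the trace inner product. Thus $x$ is feasible exactly when $g_\tau(x)\le0$ for all such $\tau$. Let

$$f_i=w_i+\tfrac\kappa2|w|^2,\qquad i=1,\dots,k,$$

where $\kappa>0$ will be small and depend only on $k$.

Every $y\in C_2$ is a limit of non-negative combinations of matrices $\tau\tau^T$ with $e^T\tau=1$. Hence $\langle y,g\rangle\in\mathcal H$, its $w$-dependent part is $-(ye)^Tw$, and its coefficients satisfy

$$a_{il}\ge\delta^2\,e^Tye.\tag{3.11}$$

First, we construct feasible points. Let $D=\{s:e^Ts=1,\ |s|\le2\}$, and for $s\in D$ put

$$\zeta_{il}(s)=Z(Ms_i-l),\qquad Z(t)=\arctan\frac1{2(1+t^2)}.$$

By Lemma 3.5, $\zeta(s)$ minimizes $g_s$ with respect to $z$. The polynomial $R_s(\tau)=g_\tau(0,\zeta(s))$ is concave in $\tau$, because

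$$\sum_lP(Z(t-l))\le\frac18\sum_{l\in\mathbb Z}\frac1{(1+(t-l)^2)^2}\le\frac18\Big(1+\frac\pi2\Big)<1 .$$

Put $w(s)=\nabla R_s(s)+[R_s(s)-s^T\nabla R_s(s)]e$, where the gradient is taken in $\tau$. For $e^T\tau=1$,

$$g_\tau(w(s),\zeta(s))=R_s(\tau)-R_s(s)-\nabla R_s(s)^T(\tau-s)\le0,$$

with equality at $\tau=s$. So $(w(s),\zeta(s))$ is feasible.

Next, $w(\cdot)$ is bounded by $K$ and $K$-Lipschitz on $D$, uniformly in $M$. To see this, put

$$Y_0(t)=(1+t^2)P(Z(t))+\tfrac12Q(Z(t)),\qquad Y_1(t)=tP(Z(t)).$$

Both functions and their derivatives are $O((1+t^2)^{-1})$. The claim follows from $\partial_kR_s(s)=-2s_k$ and

$$R_s(s)=-|s|^2+\delta^2\sum_{i,l}Y_0(Ms_i-l),\qquad \partial_iR_s(s)=-2s_i+2\delta\sum_lY_1(Ms_i-l)\quad(i\le d).$$

Now choose $\kappa$ so that $\kappa|w(s)|\le\frac14$ and $\kappa|e^Tw(s)|\le\frac14$ on $D$. For $\lambda\in\Lambda$, the continuous map

$$s\mapsto\frac{\lambda+\kappa w(s)}{1+\kappa e^Tw(s)}$$

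sends $D$ into itself. Let $s=s(\lambda)$ be a fixed point, so that

$$\lambda=(1+\kappa e^Tw(s))\,s-\kappa w(s).\tag{3.12}$$

Put $x(\lambda)=(w(s),\zeta(s))$ and $y(\lambda)=(1+\kappa e^Tw(s))ss^T$. The Lagrangian has zero gradient and positive definite Hessian at $x(\lambda)$, and $\langle y(\lambda),g(x(\lambda))\rangle=0$. Thus (R3) holds, and $|f^\lambda|\le K$.

Finally, apply (3.10) at $x(\lambda)$. We have

$$q(w)-\min q=\frac{|\kappa w+\mu-ye|^2}{2\kappa}\ge\frac{(1+\kappa e^Tw-e^Tye)^2}{2\kappa k}.$$

This is at least $c$ if $e^Tye\le\frac12$. Otherwise (3.11) gives $a_{il}\ge\delta^2/2$. In both cases,

$$G_1(\lambda,\{u\})\ge c\,\delta^2\max_{i,l}\rho\big(\zeta_{il}(s(\lambda))-u_{il}\big).$$

Note that $Z(t)>0.38$ for $|t|\le\frac12$ and $Z(t)<0.16$ for $|t|\ge\frac32$. If $s,s'\in D$ and $|s_i-s_i'|\ge2\delta$ for some $i\le d$, the integer $l$ nearest to $Ms_i$ therefore gives $|\zeta_{il}(s)-\zeta_{il}(s')|>0.2$.

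By (3.12), $\lambda$ is a $K$-Lipschitz function of $s$. Hence the weights with $|\zeta_{il}(s(\lambda))-u_{il}|\le0.1$ for all $i,l$ form a set of diameter at most $K\delta$. At all other weights the gap is at least $c\delta^2$. Take $M=\lceil KN^{1/d}\rceil$ and apply Remark 2.5. □

The preceding two problems depend on $N$. With a general cone, one problem works for all $N$ at an arbitrarily small cost in the exponent.

**Theorem 3.10** (A fixed problem). *Let $k\ge2$, let $\nu\ge1$ be an integer, and let*

$$\beta>\frac{2}{d\,(1-2^{-\nu})}.$$

*There is a regular problem with smooth data, $n=k+\nu d$ and $m\le1+k+2\nu d$, such that*

$$\overline G_j(N)\ge cN^{-\beta}\qquad\text{for all }N\ge1\text{ and }j=1,\dots,4.$$

*Here and in the proof, constants may depend on $k$, $\nu$ and $\beta$.*

*Proof.* Choose $\Gamma>2$ so large that $(2\Gamma+d)/(d\sigma)\le\beta$, where $\sigma=(\Gamma-2)(1-2^{-\nu})$. Define

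$$\gamma_1=2,\qquad\gamma_{l+1}=\tfrac12(\Gamma+\gamma_l),$$

so that $\gamma_{\nu+1}=2+\sigma$. For $t\in(0,1]$ and $1\le l\le\nu$, put

$$\zeta_l(t)=\tfrac12\operatorname{dist}(t^{1-\gamma_l},\mathbb Z)\in[0,\tfrac14].$$

Then

$$t^{\gamma_l}|\zeta_l(t)-\zeta_l(t')|\le K|t-t'|\qquad(t,t'\in(0,1]).\tag{3.13}$$

For $t'\ge t/2$ this follows by differentiating $t^{1-\gamma_l}$. For $t'<t/2$ it follows from $t^{\gamma_l}\le t\le2|t-t'|$.

Use variables $w\in\mathbb R^k$ and $z_{il}$ for $i\le d$ and $l\le\nu$, and let $f_i=\frac12w_i^2$. Let $e_i$ be the $i$-th unit vector. For $\tau\in\Lambda$ define $x(\tau)$ by

$$w_i(\tau)=(16+2|\tau-e_i|^2)^{1/2}\in[4,5],\qquad z_{il}(\tau)=\zeta_l(\tau_i).$$

With a small constant $\kappa>0$, put $h_{il}^\tau=\kappa\,\tau_i^{2\gamma_l}\big[P+\tan(\zeta_l(\tau_i))\,Q\big]$ and

$$g_\tau(w,z)=-\sum_{i=1}^k\tau_iw_i(\tau)\,[w_i-w_i(\tau)]+\sum_{i,l}\big[h_{il}^\tau(z_{il})-h_{il}^\tau(\zeta_l(\tau_i))\big].$$

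The functions $g_\tau$ belong to $\mathcal H$ and span a space of dimension $m\le1+k+2\nu d$. Take a basis of this space as the components of $g$. Let $C_2$ be the closed convex cone generated by the coordinate vectors of the $g_\tau$. It has nonempty interior, and $S=\{x:g_\tau(x)\le0\ \forall\tau\in\Lambda\}$.

First, we check regularity. Direct computation gives $\tau^T[f(x(\lambda))-f(x(\tau))]=|\lambda-\tau|^2$, and each $w_i(\cdot)$ is $2^{-1/2}$-Lipschitz. Hence

$$\sum_i\tau_iw_i(\tau)[w_i(\lambda)-w_i(\tau)]=|\lambda-\tau|^2-\tfrac12\sum_i\tau_i[w_i(\lambda)-w_i(\tau)]^2\ge\tfrac34|\lambda-\tau|^2 .$$

By Lemma 3.5 and (3.13), the second sum in $g_\tau(x(\lambda))$ is at most $K\kappa|\lambda-\tau|^2$. Fix $\kappa$ so small that

$$g_\tau(x(\lambda))\le-\tfrac12|\lambda-\tau|^2.\tag{3.14}$$

Thus $x(\lambda)\in S$. Moreover, $g_\lambda(x(\lambda))=0$, and $\lambda^Tf+g_\lambda$ has zero gradient and positive definite Hessian at $x(\lambda)$. With Lemma 3.6, the problem is regular after scaling.

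Next, we claim that

$$G_1(\lambda,\{u\})\ge c\sum_{i,l}\lambda_i^{2\gamma_l}\rho_{il},\qquad\rho_{il}:=\rho(\zeta_l(\lambda_i)-u_{il}).\tag{3.15}$$

For fixed $\mu>0$, the right side of (3.10) is continuous in $y$. So it suffices to bound it when $y^Tg=\sum_\tau\pi_\tau g_\tau$ is a finite non-negative combination. Put $\xi_i=\sum_\tau\pi_\tau\tau_iw_i(\tau)$. By (3.14), that right side is at least

$$\sum_\tau\pi_\tau\Big[\tfrac12|\lambda-\tau|^2+c\sum_{i,l}\tau_i^{2\gamma_l}\rho_{il}\Big]+\sum_{i=1}^k\frac{(\mu_iw_i(\lambda)-\xi_i)^2}{2\mu_i}.$$

We have $\lambda_i^{2\gamma_l}\le2\tau_i^{2\gamma_l}+K|\lambda-\tau|^2$ and $\rho_{il}\le1$. So each bracket is at least $c\sum_{i,l}\lambda_i^{2\gamma_l}\rho_{il}$. This gives the required bound if $\sum\pi_\tau\ge\frac12$. Otherwise, by the Cauchy–Schwarz inequality, the last sum is at least

$$\tfrac12\big(\mu^Tw(\lambda)-e^T\xi\big)^2\ge\tfrac12\big(4-\tfrac52\big)^2>1 .$$

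Since $\sum_{i,l}\lambda_i^{2\gamma_l}\rho_{il}\le\nu d$, this proves (3.15).

Finally, let $0<\theta\le1/(4k)$ and $\Lambda_\theta=\{\lambda\in\Lambda:\lambda_1,\dots,\lambda_d\in[\theta,2\theta]\}$. Put $r_l=\theta^{\gamma_{l+1}-\gamma_l}$, so that $\theta^{2\gamma_l}r_l^4=\theta^{2\Gamma}$. By (3.15), $G_1(\lambda,\{u\})\ge c\theta^{2\Gamma}$ for $\lambda\in\Lambda_\theta$, unless

$$|\zeta_l(\lambda_i)-u_{il}|\le r_l\qquad\text{for all }i\le d,\ l\le\nu.\tag{3.16}$$

Fix $i$. We show by induction that the values $\lambda_i\in[\theta,2\theta]$ satisfying the first $l$ of these conditions are covered by $K/\theta$ intervals of length $\theta^{\gamma_{l+1}}$. For $l=0$ this is clear, since $\gamma_1=2$. On a subinterval of $[\theta,2\theta]$ of length at most $\theta^{\gamma_l}$, the function $\zeta_l$ has at most $K$ monotone pieces, with slopes of absolute value at least $c\theta^{-\gamma_l}$. The points of this subinterval that satisfy the $l$-th condition are therefore covered by $K$ intervals of length $r_l\theta^{\gamma_l}=\theta^{\gamma_{l+1}}$. This completes the induction.

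It follows that (3.16) holds on a fraction at most $K\theta^{d\sigma}$ of $\Lambda_\theta$. Take $\theta=cN^{-1/(d\sigma)}$ with $c$ small. Then any $N$ base points leave a gap of at least $c\theta^{2\Gamma}$ on half of $\Lambda_\theta$. Therefore $\overline G_1(N)\ge c\theta^{2\Gamma+d}\ge cN^{-\beta}$. □

**Remark 3.11.** (i) Take $k=\nu=2$. For every $\beta>8/3$ there is then a fixed problem in four variables whose mean gap is at least $cN^{-\beta}$. Every regular unconstrained biobjective problem has uniform gap at most $KN^{-4}$.

(ii) In Theorem 3.10 each variable oscillates faster along the efficient set than the one before. This device is reminiscent of Nesterov's Chebyshev–Rosenbrock functions (see [6]).

(iii) The lower bounds allow arbitrary base points, chosen with full knowledge of the problem, and arbitrarily many choices of $(y,\mu,p)$ at each. They concern the four dual models, and are not lower bounds for all algorithms that evaluate Hessians.

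## 4 Conclusion

We have measured the advantage of the second order duals of [14] by the weighted gap that $N$ base points leave along the efficient frontier of a regular problem.

(i) Without constraints, the worst-case mean gap has exact order $N^{-4/(k-1)}$, against $N^{-2/(k-1)}$ for the first order dual (Proposition 3.1, Theorems 3.3 and 3.7).

(ii) Without constraints, the worst-case uniform gap has the same order for $k=2$, and the same order up to logarithmic factors for $k=3,4,5$.

(iii) With constraints and an unrestricted number of variables, the worst-case mean and uniform gaps of all four duals have exact order $N^{-2/(k-1)}$. Orthants suffice, and so does the $k\times k$ semidefinite cone (Proposition 3.1, Theorems 3.8 and 3.9).

(iv) With suitable cones, fixed problems in $k+\nu(k-1)$ variables approach the first order exponent geometrically fast in $\nu$ (Theorem 3.10).

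Two questions remain open. For unconstrained problems with $k\ge6$, the worst-case number of base points needed for a uniform gap $\varepsilon$ lies between the orders $\varepsilon^{-(k-1)/4}$ and, up to logarithmic factors, $\varepsilon^{-(k-2)/3}$. We also do not claim that the exponent in Theorem 3.10 is optimal for a given number of variables.
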